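# Graphical Gaussian Processes on Bounded Domains and Irregular Designs

Claude

*Autonomous unpublished manuscript*

## Summary

The conditional independence graph of a stationary multivariate Gaussian process (GP) is customarily read from its inverse spectral density. This presumes that the conditioning fields are known on all of space. We determine which conditional independences survive on bounded domains and finite designs. In two or more dimensions, consider any nondegenerate stationary cross-covariance that is analytic outside finitely many lags. Two components are conditionally independent on all finite sets if and only if a constant linear map splits the field into two independent parts, one free of each component. Otherwise they are conditionally dependent on almost every large design. For nonresonant fields of Matérn type, conditional independence on one bounded domain already forces the splitting. For generic smoothness parameters, the parsimonious Matérn, spectrally separable Matérn models and the optimal graphical Matérn GP have complete graphs on every convex body whenever their spectral graphs are connected. Their maximal partial correlations are bounded below, however large the domain. For Matérn marginals of distinct smoothness, the graphs that survive on irregular designs are exactly the moral graphs of directed acyclic graphs pointing from smoother to rougher variables.

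## 1. Introduction

Let $w(s)=(w_1(s),\ldots,w_q(s))^{\mathrm T}$ be a centred GP on $\mathcal D\subset\mathbb R^d$. Dey, Datta & Banerjee (2022) call $w$ a *graphical Gaussian process* (GGP) for a graph on $\mathcal V=\{1,\ldots,q\}$ if non-adjacent components are conditionally independent given the other components on $\mathcal D$. They sought GGPs with prescribed Matérn marginals and gave two constructions. The first applies covariance selection (Dempster, 1972) to the spectral density at each frequency, and produces a stationary *optimal GGP*. The second, *stitching*, has a likelihood that factorizes over a decomposable graph, but it is nonstationary and depends on a reference set of locations. They also argued that the multivariate Matérn (Gneiting et al., 2010) is not graphical unless it is separable.

Recent work has sought to remove the reference set. Peruzzi (2026) showed that the inverse spectral density of the parsimonious Matérn can have any pattern of zeros. Chen, Yarger & Bhadra (2026) developed penalized inference for spectrally separable models with arbitrary marginals. Like the optimal GGP, these models rely on the criterion of Dahlhaus (2000), which concerns conditioning on all of $\mathbb R^d$. A study region is bounded, however, and a likelihood involves finitely many locations. Passing to such a set is a marginalization, which can destroy conditional independence. The graph plainly survives for separable models and for linear models of coregionalization with $q$ independent factors; see Dey et al. (2022, Section 3.1) and Peruzzi (2026, Theorem 6) for their graphs. The question is whether it can survive for any other reason.

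We show that, in wide generality, it cannot. Theorem 1 characterizes the conditional independences that hold on finite designs. Theorem 2 shows that for nonresonant Matérn-type fields the same characterization holds on any single bounded domain. The graph on that domain therefore does not depend on its size or shape, and is found by linear algebra on $q\times q$ matrices. Theorem 3 shows that the discrepancy from the spectral graph does not fade on large domains. Theorem 4 identifies all graphs that are compatible with prescribed Matérn marginals of distinct smoothness.

The closest earlier results of this kind concern autokrigeability. Cokriging reduces to kriging on every design only when the relevant cross-covariances are proportional to a marginal covariance (Wackernagel, 2003; see also Rivoirard, 2001). Two locations suffice to prove that. Conditional independence given several other fields constrains matrix products of cross-covariances, and needs different tools. For designs we use the duality between covariance and precision for stationary sequences (Rozanov, 1967), on a lattice in general position.

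For domains we use a unique continuation property. It descends from the anti-locality theorem of Segal & Goodman (1965) and the entanglement principle for fractional Laplacians (Feizmohammadi, Krupchyk & Uhlmann, 2024; Feizmohammadi & Lin, 2024; Lin & Liu, 2026). We prove the version we need, which allows products of powers with different ranges and assumes no pointwise decay. The use of heat kernels and resolvents for such statements comes from that literature.

## 2. Method

### 2.1. Process-level conditional independence and splitting

Throughout, $w$ is centred and stationary on $\mathbb R^d$, with
$$C(h)=\operatorname{cov}\{w(s+h),w(s)\}=\int e^{\mathrm ih\cdot\omega}F(\omega)\,d\omega ,$$
where $d\omega$ is Lebesgue measure divided by $(2\pi)^d$. We assume that $\Sigma=C(0)$ is nonsingular, and write $e_1,\ldots,e_q$ for the coordinate vectors of $\mathbb R^q$.

For $A\subset\mathcal V$, let $H_A(\mathcal D)$ be the closed linear span of $\{w_k(s):k\in A,\ s\in\mathcal D\}$, and put $H(\mathcal D)=H_{\mathcal V}(\mathcal D)$. Given $i\ne j$, let $B=\mathcal V\setminus\{i,j\}$ and define the residual spaces
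$$R_i=H_{B\cup\{i\}}(\mathcal D)\ominus H_B(\mathcal D),\qquad R_j=H_{B\cup\{j\}}(\mathcal D)\ominus H_B(\mathcal D).$$
The *maximal partial correlation* $\rho_{ij}(\mathcal D)$ is the supremum of $\operatorname{cov}(Y,Y')$ over $Y\in R_i$ and $Y'\in R_j$ of variance at most one. Process-level conditional independence on $\mathcal D$, as defined by Dey et al. (2022), means $\rho_{ij}(\mathcal D)=0$.

Let $\mathcal G_{\mathcal D}(C)$ join $i$ and $j$ when $\rho_{ij}(\mathcal D)>0$. Then $w$ is a GGP on $\mathcal D$ for a graph $\mathcal G$ exactly when $\mathcal G_{\mathcal D}(C)\subset\mathcal G$. For a finite set $\mathcal L$ with nonsingular covariance matrix $C(\mathcal L,\mathcal L)$, the missing edges are the zero blocks of $C(\mathcal L,\mathcal L)^{-1}$.

**Definition 1 (Splitting).** A real $q\times q$ matrix $\Pi$ *splits* $i$ from $j$ if
$$\Pi^2=\Pi,\qquad \Pi e_i=e_i,\qquad \Pi e_j=0, \tag{1}$$
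and $\Pi C(h)=C(h)\Pi^{\mathrm T}$ for all $h$. The *coregionalization graph* $\mathcal G_*(C)$ joins $i$ and $j$ when no such matrix exists.

The relation is symmetric, since $\Pi$ may be replaced by $I-\Pi$. For an idempotent $\Pi$, the last condition says that $\Pi w$ and $(I-\Pi)w$ are independent fields. By (1), the first does not involve $w_j$ and the second does not involve $w_i$. A splitting is thus a linear model of coregionalization with two independent groups of factors.

**Lemma 1.**

*(a) If $i$ can be split from $j$, then $\rho_{ij}(\mathcal D)=0$ for every $\mathcal D\subset\mathbb R^d$. Hence $\mathcal G_{\mathcal D}(C)\subset\mathcal G_*(C)$.*

*(b) Let $\mathcal X_j$ be the smallest subspace of $\mathbb R^q$ that contains $e_j$ and is invariant under all the matrices $C(h)\Sigma^{-1}$. Then $i$ can be split from $j$ if and only if $e_i^{\mathrm T}\Sigma^{-1}x=0$ for all $x\in\mathcal X_j$.*

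Part (b) computes $\mathcal G_*(C)$ from any basis of the span of the $C(h)$. Our first two theorems are converses to part (a). All proofs are in the Supplementary Materials.

### 2.2. Graphical Gaussian processes on irregular designs

Call $C$ *regular* if it is real-analytic outside a finite set of lags and, for some $c>0$, $F(\omega)\ge cI$ on some ball of frequencies. The analyticity condition holds for Matérn, powered exponential and Cauchy entries, for their linear combinations, and for their geometrically anisotropic and shifted asymmetric versions.

**Theorem 1.** *Let $d\ge2$ and let $C$ be regular. Then*

*(a) $w_i$ and $w_j$ are conditionally independent on every finite set if and only if $i$ can be split from $j$;*

*(b) there is an $n_0$ such that $\mathcal G_{\mathcal L}(C)=\mathcal G_*(C)$ for every $n\ge n_0$ and Lebesgue-almost every $\mathcal L=\{s_1,\ldots,s_n\}$.*

Suppose that enough locations are drawn from any joint density. Then, with probability one, every zero block of the precision matrix is due to coregionalization. No other regular stationary model can supply the sparsity that stitching obtains on its reference set.

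### 2.3. Graphical Gaussian processes on bounded domains

A *window* is a set $\mathcal D\subset\mathbb R^d$ such that both $\mathcal D$ and its complement have interior points. Every bounded domain is a window, and no regularity of its boundary is required.

A *monomial* is a function $m(t)=\prod_{k=1}^K(a_k+t)^{\gamma_k}$ of $t\ge0$, with distinct $a_k>0$ and real $\gamma_k$. Two monomials *resonate* if all their exponents differ by integers, so that their ratio is rational. Let $\mathcal M$ be the field of quotients of finite real linear combinations of monomials.

**Definition 2 (Matérn type).** The cross-covariance $C$ is *of Matérn type* if $F(\omega)=\Phi(|\omega|^2)$, where $\Phi$ has entries in $\mathcal M$ and is symmetric, continuous and positive definite on $[0,\infty)$. It is *nonresonant* if, in addition, $\Phi=\sum_l m_lB_l$ for constant matrices $B_l$ and monomials $m_l$, no two of which resonate.

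The multivariate Matérn has
$$\Phi_{kl}(t)=c_{kl}(\kappa_{kl}^2+t)^{-\nu_{kl}-d/2}. \tag{2}$$
Two different monomials in (2) resonate only if both exponents are integers, or if they share $\kappa$ and their smoothness parameters differ by an integer. Nonresonance is therefore generic. It always holds for exponential covariances in the plane, the model used in the simulations of Dey et al. (2022).

**Lemma 2 (Unique continuation).** *Let $m_1,\ldots,m_r$ be monomials, no two of which resonate. Let $\psi_1,\ldots,\psi_r$ lie in an $L^2$-Sobolev space on $\mathbb R^d$, of any real order, and vanish on a common nonempty open set. If $\sum_l m_l(|\omega|^2)\hat\psi_l(\omega)=0$ almost everywhere, then every $\psi_l$ is zero.*

We apply the lemma twice, to a kriging interpolant and to its weights. The interpolant vanishes on part of the window and the weights vanish outside it.

**Theorem 2.** *Let $d\ge1$, let $C$ be of Matérn type and let $\mathcal D$ be a window.*

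*(a) If $\rho_{ij}(\mathcal D)=0$, there is a matrix $\Pi(t)$ of real rational functions that satisfies (1) and $\Pi(t)\Phi(t)=\Phi(t)\Pi(t)^{\mathrm T}$.*

*(b) If $C$ is nonresonant, then $\mathcal G_{\mathcal D}(C)=\mathcal G_*(C)$. Conditional independence on one window then implies conditional independence on every subset of $\mathbb R^d$.*

Part (b) needs some restriction on resonance, because differential operators are local. Let $w_2,\xi_1,\xi_3$ be independent Matérn fields, with $w_2$ of smoothness greater than 2, and put $w_k=(1-\nabla^2)w_2+\xi_k$ for $k=1,3$. Then $\rho_{13}(\mathcal D)=0$ for every open $\mathcal D$. If $\Pi$ were a splitting, $\Pi$ or $I-\Pi$ would have rank one. Then $w_1+xw_2$ or $w_3+xw_2$ would be independent of $w_2$ for some constant $x$, which is false.

## 3. Graphical Matérn Gaussian processes

### 3.1. Incompatibility of spectral graphical models with bounded domains

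One might hope that the edges created by restriction are negligible on a large domain. The next theorem shows that they are not. It uses only the high-frequency behaviour of the model, and requires neither analyticity nor Matérn type.

Say that $\mathcal D$ has a *tangent half-space* if, after a rigid motion, each compact subset of $\{s_d>0\}$ lies in $\lambda\mathcal D$ for all large $\lambda$, and each compact subset of $\{s_d<0\}$ misses $\lambda\mathcal D$ for all large $\lambda$. Convex bodies, polygons and bounded $C^1$ domains all qualify. A symmetric matrix is *irreducible* if its nonzero entries form a connected graph.

**Theorem 3.** *Let $d\ge2$ and let $F$ be continuous and positive definite, with*
$$|\omega|^{\nu_k+\nu_l+d}F_{kl}(\omega)\to\Gamma_{kl}\qquad(|\omega|\to\infty), \tag{3}$$
*where $\Gamma$ is positive definite and irreducible. Suppose that all $\nu_k>0$ and that $\nu_k-\nu_l\notin2\mathbb Z$ for $k\neq l$. There is a $\rho_*>0$, depending only on $d$, $\Gamma$ and the $\nu_k$, such that for every $\mathcal D$ with a tangent half-space and all $i\ne j$:*

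*(a) $\rho_{ij}(\mathcal D)\ge\rho_*$;*

*(b) the law of $w$ on $\mathcal D$ is singular with respect to every Gaussian law under which $w_i$ and $w_j$ are conditionally independent on $\mathcal D$.*

**Corollary 1.** *Let $d\geq2$ and let the marginals be Matérn, with $\nu_k-\nu_l\notin2\mathbb Z$ for $k\ne l$. The conclusions of Theorem 3 hold for:*

*(a) the spectrally separable model $F_{kl}=\sigma_{kl}(F_{kk}F_{ll})^{1/2}$, where $(\sigma_{kl})$ is a nonsingular correlation matrix whose inverse has a connected graph; this family contains the parsimonious Matérn;*

*(b) the optimal GGP for any connected graph, derived from a positive definite model (2) with $\nu_{kl}=(\nu_k+\nu_l)/2$, where $(c_{kl})$ is positive definite and nonzero on the edges.*

The process constructed in Theorem 1 of Dey et al. (2022) is thus graphical on $\mathbb R^d$, but under these conditions it has the complete graph on a square. Different ranges have a similar effect when the smoothness is common to all variables.

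**Corollary 2.** *Let (2) be positive definite.*

*(a) If $(c_{kl})$ is irreducible and no marginal pair $(\nu_{kk},\kappa_{kk})$ is shared with another entry, then $\mathcal G_*(C)$ is complete.*

*(b) Let all $\nu_{kl}=\nu$, with $\nu+d/2\notin\mathbb Z$. Let $\mathcal G$ be a tree whose vertices and edges have distinct values of $\kappa$, with $c_{kl}\ne0$ on the edges. Then the optimal GGP for $\mathcal G$ has the complete graph on every window.*

Peruzzi (2026) showed that the incompatibility between the multivariate Matérn and graphical models asserted by Dey et al. (2022) fails on $\mathbb R^d$. Theorems 1 and 2 and these corollaries establish it, for generic parameters, on bounded domains and irregular designs.

### 3.2. Attainable variable graphs

We now return to the problem of combining prescribed marginals with a prescribed graph. The moral graph of a directed acyclic graph (DAG) is obtained by joining each vertex and its parents into a clique.

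**Theorem 4.** *Fix Matérn covariances with arbitrary variances and ranges, and with smoothness $\nu_1>\cdots>\nu_q$. A graph equals $\mathcal G_*(C)$ for some stationary $C$ with these marginals if and only if it is the moral graph of a DAG in which every arrow $l\to k$ has $l<k$. Each such graph is attained by*
$$w_k(s)=\beta\sum_{l\to k}w_l(s)+\xi_k(s), \tag{4}$$
*for any sufficiently small $\beta>0$ and suitable independent stationary fields $\xi_k$, whose covariances are linear combinations of the prescribed ones.*

By Theorems 1 and 2, this lists all graphs attainable by regular models on almost every large design when $d\ge2$, and no other graph is attainable by a nonresonant model on a window. Three consequences are immediate.

1. The neighbours of the roughest variable form a clique. Hence cycles of length at least four, and two-dimensional grids, are never attained.
2. A tree is attained if and only if no variable has two smoother neighbours.
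3. The path graph of a first-order autoregression is attained if and only if the smoothness is unimodal in time.

Model (4) is the familiar conditional form of coregionalization (Gelfand et al., 2004), with residual covariances chosen to match the marginals. It needs no reference set, and its likelihood at any $n$ common locations costs $O(qn^3)$ operations. The content of Theorem 4 is that no further graphs can be reached.

## 4. Discussion

In the classes considered here, a stationary field has two natural graphs. The spectral graph describes conditioning on all of space. The coregionalization graph, which contains it, describes conditioning on a window or on a typical design. Both are meaningful, but only the second gives sparse precision matrices for the data. Stitching attains arbitrary graphs with arbitrary marginals, and our results explain why it gives up stationarity to do so.

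Several cases remain open. Theorem 1 does not cover $d=1$ or compactly supported covariances, and gives no bound on $n_0$. For resonant models, such as those with rational spectral densities, Theorem 2 gives only a necessary condition on windows, although Theorem 1 still settles the resonant multivariate Matérn on designs. Theorem 4 assumes distinct smoothness parameters. Ties allow more graphs, since a separable model can have any graph.

---

# Supplementary Materials

## S1. Proofs

We write $\hat f(\omega)=\int e^{-\mathrm is\cdot\omega}f(s)\,ds$, and $P_{\mathcal D}$ for the orthogonal projection onto $H(\mathcal D)$. The map $v^{\mathrm T}w(s)\mapsto e^{-\mathrm is\cdot\omega}v$ extends to an isometry $Z\mapsto\hat\varphi_Z$. It takes $H(\mathbb R^d)$ onto the functions with $\hat\varphi(-\omega)=\overline{\hat\varphi(\omega)}$ and $\int\hat\varphi^*F\hat\varphi\,d\omega<\infty$. The function $f_Z(s)=\operatorname{cov}\{w(s),Z\}$ satisfies
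$$\hat f_Z=F\hat\varphi_Z. \tag{S1}$$
The same holds for stationary sequences on $\mathbb Z^d$, with frequencies in the torus. Constants $c$ may change from line to line.

**Lemma S1.** *Let $Y,Y'\in H(\mathcal D)$, with $Y\perp H_{\mathcal V\setminus\{i\}}(\mathcal D)$ and $Y'\perp H_{\mathcal V\setminus\{j\}}(\mathcal D)$. Then $|\operatorname{cov}(Y,Y')|\le\rho_{ij}(\mathcal D)\|Y\|\,\|Y'\|$. If $\rho_{ij}(\mathcal D)=0$, then $Y'\in H_{\mathcal V\setminus\{i\}}(\mathcal D)$.*

*Proof.* We may assume $\rho=\rho_{ij}(\mathcal D)<1$. Then $R_i+R_j$ is closed and equals $H(\mathcal D)\ominus H_B(\mathcal D)$. Let $P_i,P_j$ project onto $R_i,R_j$. Since $Y\perp R_j$, we have $Y=a-P_ja$ for some $a\in R_i$, so $\|Y\|^2\ge(1-\rho^2)\|a\|^2$. Also $\|Y\|^2=\operatorname{cov}(Y,a)\le\|P_iY\|\,\|a\|$. Together these give $\|Y-P_iY\|\le\rho\|Y\|$. The first claim follows because $Y'\perp R_i$. By symmetry $\|Y'-P_jY'\|\le\rho\|Y'\|$, which gives the second. ∎

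***Proof of Lemma 1.*** Part (a). The fields $u=\Pi w$ and $u'=(I-\Pi)w$ are independent, since $\Pi C(h)(I-\Pi)^{\mathrm T}=0$. By (1), $u_k(s)$ for $k\ne i$ and $u'_k(s)$ for $k\ne j$ are linear combinations of the $w_l(s)$, $l\in B$. As $w_k=u_k+u'_k$, the space $H_B(\mathcal D)$ is the orthogonal sum of the closed spans of $u_B(\mathcal D)$ and $u'_B(\mathcal D)$. For $s\in\mathcal D$, the residual of $w_i(s)$ given $H_B(\mathcal D)$ therefore equals that of $u_i(s)$, and lies in the closed span of $u$. Likewise the residual of $w_j(s)$ lies in the closed span of $u'$. The two are uncorrelated.

Part (b). Give $\mathbb R^q$ the inner product $x^{\mathrm T}\Sigma^{-1}y$. An idempotent $\Pi$ satisfies $\Pi C(h)=C(h)\Pi^{\mathrm T}$ for all $h$ if and only if $\Pi\Sigma=\Sigma\Pi^{\mathrm T}$ and $\Pi$ commutes with every $C(h)\Sigma^{-1}$. The first of these conditions says that $\Pi$ is an orthogonal projection. So the kernel of a splitting contains $\mathcal X_j$ and is orthogonal to $e_i$.

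Conversely, the adjoint of $C(h)\Sigma^{-1}$ is $C(-h)\Sigma^{-1}$, so the orthogonal complement of $\mathcal X_j$ is also invariant. If it contains $e_i$, the orthogonal projection onto it is a splitting. ∎

For Theorem 1, choose entries $g_1,\ldots,g_r$ of $C$ that form a basis of the span of all its entries. Then $C(h)=\sum_lg_l(h)B_l$ for constant matrices $B_l$.

**Lemma S2.** *Let $d\ge2$ and let $C$ be regular. There is a nonsingular $d\times d$ matrix $T$ such that:*

*(i) the sequence $w(Ts)$, $s\in\mathbb Z^d$, has a spectral density $F_T\ge cI$ for some $c>0$;*

*(ii) the sequences $s\mapsto g_l\{T(s+b)\}$, for $1\le l\le r$ and $b\in\mathbb Z^d$, are linearly independent.*

*Proof.* Let $\det T>0$. The spectral density is $F_T(\theta)=(\det T)^{-1}\sum_{k\in\mathbb Z^d}F\{T^{-\mathrm T}(\theta+2\pi k)\}$. Hence (i) holds whenever the image under $T^{\mathrm T}$ of the ball in the definition of regularity contains a cube of side $2\pi$. This is so on a nonempty open set of $T$. It now suffices to fix a finite $J\subset\mathbb Z^d$ and prove (ii), restricted to $b\in J$, for almost every $T$ with positive determinant.

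By linear independence and continuity, there are $\varepsilon>0$ and $s_1,\ldots,s_r\in\mathbb Z^d$ with $\det\{g_l(\varepsilon s_k)\}\neq0$. Form $A_n$ from the identity by replacing its first row with $(1,n,\ldots,n^{d-1})$ and then adding $n$ times this row to the second. It is an integer matrix of determinant one. For $b\ne0$ the second coordinate of $A_nb$ is a nonconstant polynomial in $n$, so $|A_nb|\to\infty$.

Take $T=\varepsilon A_n$. Evaluate the sequence indexed by $(l,b)$ at the integer points $s=A_n^{-1}s_k-b'$, for $k\le r$ and $b'\in J$. The resulting square matrix has entries
$$g_l\{\varepsilon s_k+\varepsilon A_n(b-b')\}.$$
Each $g_l$ vanishes at infinity, by the Riemann–Lebesgue lemma. The matrix therefore tends to a nonsingular block-diagonal matrix, and is nonsingular for some $n$.

Keep these evaluation points fixed and let $T$ vary. The determinant is continuous in $T$. It is analytic off finitely many affine subspaces $\{T:Tx=z\}$, with $x\ne0$ and $z$ an exceptional lag. These have codimension $d\ge2$, so removing them from the connected set $\{\det T>0\}$ leaves a connected open set of full measure. The determinant is not identically zero there, so it is nonzero almost everywhere. ∎

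***Proof of Theorem 1.*** Part (a). Sufficiency is Lemma 1. For necessity, take $T$ from Lemma S2. In this part $w$, $H$ and $P_{\mathcal D}$ refer to the sequence $w(Ts)$ and to sets $\mathcal D\subset\mathbb Z^d$.

*Step 1: two families of variables.* Since $F_T^{-1}$ is bounded, there are variables $\epsilon_k(s)$ with $\hat\varphi=e^{-\mathrm is\cdot\theta}F_T^{-1}e_k$. They satisfy $\operatorname{cov}\{w_l(s'),\epsilon_k(s)\}=\delta_{kl}\delta_{ss'}$. For any $Z$, the numbers $\operatorname{cov}\{Z,\epsilon_k(s)\}$ are the Fourier coefficients of the square-integrable function $\hat\varphi_Z$. Put
$$\mathcal Z=\{P_{\mathcal D}\epsilon_j(s):\mathcal D\text{ finite},\ s\in\mathbb Z^d\},\qquad \mathcal Z'=\{P_{\mathcal D}\epsilon_j(s):\mathcal D\text{ cofinite},\ s\in\mathbb Z^d\}.$$

These families have the same closure. If finite sets $\mathcal D_n$ increase to $\mathcal D$, then $P_{\mathcal D_n}\to P_{\mathcal D}$ strongly. If cofinite sets $\mathcal D_n$ decrease to a finite $\mathcal D$, any $Z\in\bigcap_nH(\mathcal D_n)$ is orthogonal to all $\epsilon_k(s)$ with $s\notin\mathcal D$. Its Fourier coefficients vanish off $\mathcal D$, so $Z\in H(\mathcal D)$. Again $P_{\mathcal D_n}\to P_{\mathcal D}$ strongly.

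For $Z\in\mathcal Z$, the function $\hat\varphi_Z$ is a trigonometric polynomial. Its $i$th component is zero, by the hypothesis and Lemma S1. For $Z\in\mathcal Z'$, the function $f_Z$ agrees with $f_{\epsilon_j(s)}$ on a cofinite set, so $\hat f_Z$ is a trigonometric polynomial.

*Step 2: two rational subspaces.* Let $\mathbb F$ be the field of quotients of complex trigonometric polynomials. Define subspaces of $\mathbb F^q$ by
$$S=\operatorname{span}_{\mathbb F}\{\hat\varphi_Z:Z\in\mathcal Z\},\qquad S'=\operatorname{span}_{\mathbb F}\{\hat f_Z:Z\in\mathcal Z'\}.$$
Then $e_i^{\mathrm T}S=0$, and taking $\mathcal D=\mathbb Z^d$ shows that $e_j\in S'$.

Let $x\in\mathbb F^q$ annihilate $S$ and let $u\in\mathbb F^q$ annihilate $S'$. Convergence of $Z$ in mean square implies convergence of $\hat\varphi_Z$ almost everywhere along a subsequence. By Step 1 and (S1), the identities $x^{\mathrm T}\hat\varphi_Z=0$ and $u^{\mathrm T}F_T\hat\varphi_Z=0$ therefore hold on both families. Thus, almost everywhere,
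$$u^{\mathrm T}F_Ty=0\quad(y\in S),\qquad x^{\mathrm T}F_T^{-1}y'=0\quad(y'\in S'). \tag{S2}$$
Vectors that are independent over $\mathbb F$ have independent values at almost every $\theta$. The second identity in (S2) hence gives $\dim S'\le\dim S$.

*Step 3: separating the coefficients.* Write $F_T=\sum_l\hat g_lB_l$, where $\hat g_l$ has Fourier coefficients $g_l(Ts)$. Lemma S2(ii) says that the $\hat g_l$ are linearly independent over $\mathbb F$. The first identity in (S2) then gives $u^{\mathrm T}B_ly=0$ for every $l$. So $B_lS\subset S'$, and $C(h)S\subset S'$ for every $h\in\mathbb R^d$.

Taking $h=0$ and comparing dimensions gives $\Sigma S=S'$. Hence $S'$ is invariant under every $C(h)\Sigma^{-1}$ and contains $\mathcal X_j$. Finally $e_i^{\mathrm T}\Sigma^{-1}S'=e_i^{\mathrm T}S=0$, and Lemma 1(b) provides a splitting.

Part (b). The lower bound for $F$ on a ball makes $C(\mathcal L,\mathcal L)$ nonsingular for all distinct locations. Let $\{i,j\}$ be an edge of $\mathcal G_*(C)$. By (a), the $(i,j)$ block of the precision matrix is nonzero for some finite $\mathcal L_0$. Adding points far from $\mathcal L_0$ and from each other gives such a design of every size $n\ge|\mathcal L_0|$.

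The block is continuous on the set of distinct $n$-tuples. It is analytic off finitely many affine subspaces of codimension $d\ge2$, whose complement is connected. It is therefore nonzero almost everywhere. Take the largest $|\mathcal L_0|$ over all edges, and use Lemma 1(a) for the non-edges. ∎

***Proof of Lemma 2.*** Write the monomials over common points $a=a_1<\cdots<a_K$, with exponent vectors $\gamma_l\in\mathbb R^K$. After multiplying the relation by a polynomial, all exponents are at least one. Convolve the $\psi_l$ with a nonzero test function of small support. Its Fourier transform is nonzero almost everywhere, so nothing is lost. We may thus assume that the $\psi_l$ are bounded, that they vanish on an open set $O$, and that all moments of $|\hat\psi_l|$ are finite.

Fix $s\in O$. Let $\mu_l$ be the image of $e^{\mathrm is\cdot\omega}\hat\psi_l(\omega)\,d\omega$ under $\omega\mapsto|\omega|^2$. These are complex measures on $[0,\infty)$ with finite moments, and $\sum_lm_l\mu_l=0$.

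The function $u_l(\tau)=\int e^{-\tau t}\mu_l(dt)$ is the value at $s$ of the convolution of $\psi_l$ with the heat kernel at time $\tau$. Since $\psi_l$ is bounded and vanishes near $s$, we have $|u_l(\tau)|\le ce^{-b/\tau}$ for some $b>0$. The function
$$S_l(z)=\int\frac{\mu_l(dt)}{t-z}=\int_0^\infty e^{\tau z}u_l(\tau)\,d\tau$$
is analytic on $\operatorname{Re}z<0$. From $\tau x/2+b/\tau\ge(2bx)^{1/2}$ we obtain
$$|S_l(-x)|\le 2cx^{-1}\exp\{-(2bx)^{1/2}\}\qquad(x>0). \tag{S3}$$

On $\Omega=\mathbb C\setminus(-\infty,-a]$, using principal branches, define the analytic function
$$G(z)=\sum_l\int\frac{m_l(z)-m_l(t)}{t-z}\,\mu_l(dt).$$
The derivatives $m_l'$ are polynomially bounded on $\Omega$, and the segment from any $t\geq0$ to $z$ lies in $\Omega$. Hence $|G(z)|\le c(1+|z|)^N$ for some integer $N$. Because $\sum_lm_l\mu_l=0$, we also have $G=\sum_lm_lS_l$ on the part of $\Omega$ where $\operatorname{Re}z<0$.

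The function $(1+\zeta)^{-2N}G(\zeta^2-a)$ is bounded and analytic on $\operatorname{Re}\zeta>0$. By (S3), its boundary values at $\zeta=\mathrm iy$ have modulus at most $c\exp\{-(2b)^{1/2}|y|\}$. For a nonzero bounded analytic function, the logarithm of the boundary modulus is integrable against $dy/(1+y^2)$ (Rudin, 1987, Theorem 17.17, after a conformal map). Therefore $G=0$, and $\sum_lm_lS_l=0$ on $(-a,0)$.

Continue this identity along loops in $\{\operatorname{Re}z<0\}\setminus\{-a_1,\ldots,-a_K\}$. The $S_l$ are single-valued there. A loop with winding numbers $n\in\mathbb Z^K$ gives
$$\sum_le^{2\pi\mathrm in\cdot\gamma_l}m_l(z)S_l(z)=0\qquad(-a<z<0).$$
By nonresonance the characters $n\mapsto e^{2\pi\mathrm in\cdot\gamma_l}$ are distinct, hence linearly independent. So each $S_l$ vanishes, and $u_l=0$ by uniqueness of Laplace transforms.

This holds for every $s\in O$. The convolution of $\psi_l$ with the heat kernel at time one is real-analytic and vanishes on $O$, so it vanishes everywhere. Thus $\hat\psi_l=0$. ∎

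Apply Lemma 2 to $\psi_l=p_l(-\nabla^2)\psi$, with $\psi$ a nonzero test function and $p_l$ polynomials. It shows that pairwise nonresonating monomials are linearly independent over $\mathbb R(t)$.

***Proof of Theorem 2.*** For large $t$, each monomial is a power of $t$ times a convergent series in $1/t$. So every nonzero element of $\mathcal M$ is asymptotic to some $ct^\gamma$ as $t\to\infty$. Since $F$ is integrable, $\Phi$ is bounded, and $\Phi^{-1}$ grows at most polynomially.

It follows that each $\hat\varphi_Z$ is the transform of a distribution $\varphi_Z$ in a fixed Sobolev space, depending continuously on $Z$, and that $f_Z\in L^2$. Also, every $f\in C_c^\infty(\mathbb R^d;\mathbb R^q)$ equals $f_Z$ for a unique variable $Z=Z_f$.

Part (a). Take a nonzero real test function $\psi$ supported in the interior of $\mathcal D$. Let $Y=P_{\mathcal D}Z_{\psi e_j}$, and put $f=f_Y$ and $\varphi=\varphi_Y$. Then:

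- $f=\psi e_j$ on $\mathcal D$, so $f$ vanishes on a nonempty open set;
- $\varphi$ is a limit of measures carried by $\mathcal D$, so it vanishes on the interior of the complement;
- the $i$th component of $\varphi$ is zero, by Lemma S1.

Conditional independence is used only for the third property. Define subspaces of $\mathbb R(t)^q$ by
$$X=\{x:x(|\omega|^2)^{\mathrm T}\hat\varphi(\omega)=0\text{ a.e.}\},\qquad U=\{u:u(|\omega|^2)^{\mathrm T}\hat f(\omega)=0\text{ a.e.}\}.$$
Write $\mathcal MX$ and $\mathcal MU$ for their spans over $\mathcal M$, and $\perp$ for annihilators. We have $e_i\in X$. If $u\in U$ has polynomial entries, then $u(-\nabla^2)^{\mathrm T}f=0$. On the interior of $\mathcal D$ this reads $u_j(-\nabla^2)\psi=0$, which forces $u_j=0$ since $\psi$ has compact support there. Hence $e_j\in U^\perp$.

Clear denominators in $\Phi$ and group resonating monomials. This gives $\delta\Phi=\sum_lm_lB_l(t)$, with $0\ne\delta\in\mathcal M$, polynomial matrices $B_l(t)$ and pairwise nonresonating $m_l$. For polynomial $u\in U$, (S1) yields
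$$0=\delta u^{\mathrm T}\hat f=\sum_lm_l\,(B_l^{\mathrm T}u)^{\mathrm T}\hat\varphi .$$
The coefficient of $m_l$ is the transform of a differential operator applied to $\varphi$, and this distribution vanishes on any open set where $\varphi$ does. Lemma 2 gives $B_l^{\mathrm T}u\in X$ for all $l$. As $\Phi$ is symmetric, $\Phi u\in\mathcal MX$. The same argument applied to $\hat\varphi=\Phi^{-1}\hat f$ gives $\Phi^{-1}X\subset\mathcal MU$. Therefore
$$\Phi\,\mathcal MU=\mathcal MX,\qquad\dim U=\dim X. \tag{S4}$$

If $x\in X\cap U^\perp$, then $x=\Phi u$ with $u\in\mathcal MU$ and $u^{\mathrm T}\Phi u=0$, so $x=0$. Thus $\mathbb R(t)^q=X\oplus U^\perp$. Let $\Pi(t)$ be the projection onto $X$ along $U^\perp$. It satisfies (1), and $\Pi^{\mathrm T}$ projects onto $U$ along $X^\perp$. By (S4) and symmetry, $\Phi$ maps $\mathcal MU$ onto $\mathcal MX$ and $\mathcal MX^\perp$ onto $\mathcal MU^\perp$. Hence $\Phi\Pi^{\mathrm T}=\Pi\Phi$.

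Part (b). With constant $B_l$, part (a) gives $\sum_lm_l\{\Pi(t)B_l-B_l\Pi(t)^{\mathrm T}\}=0$. Each term vanishes, by linear independence over $\mathbb R(t)$. So $\Pi(t_0)$ is a splitting for any real $t_0$ that is not a pole. Lemma 1(a) gives the reverse inclusion. ∎

***Proof of Theorem 3.*** Put $\alpha_k=\nu_k+d/2$. The matrix $\Gamma$ is real, because $F(-\omega)=\overline{F(\omega)}$. By the hypotheses, the matrix with entries $(1+|\omega|)^{\alpha_k+\alpha_l}F_{kl}(\omega)$ and its inverse are bounded. In particular $Z_f$ exists for every test function $f$.

Let $f,g,\varphi$ be $\mathbb R^q$-valued test functions, with $g=0$ on $\mathcal D$ and $\varphi$ supported in $\mathcal D$. Then
$$2\int\varphi^{\mathrm T}f\,ds-\int\hat\varphi^*F\hat\varphi\,d\omega\ \le\ \operatorname{var}(P_{\mathcal D}Z_f)\ \le\ \int(\hat f+\hat g)^*F^{-1}(\hat f+\hat g)\,d\omega. \tag{S5}$$
The first inequality holds because $\int\varphi^{\mathrm T}w\,ds\in H(\mathcal D)$. The second holds because $P_{\mathcal D}Z_f=P_{\mathcal D}Z_{f+g}$.

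*Step 1: a reference process on the half-line.* Let $w^\circ$ be the Matérn-type process on $\mathbb R$ with
$$\Phi^\circ(t)=\Delta(t)\Gamma\Delta(t),\qquad\Delta(t)=\operatorname{diag}\{(1+t)^{-\alpha_k/2}\}.$$
For this process put $Q^\circ(f,f')=\operatorname{cov}(P_{[0,\infty)}Z_f,P_{[0,\infty)}Z_{f'})$. We claim that $Q^\circ(\psi e_i,\psi'e_j)\ne0$ for some $\psi,\psi'\in C_c^\infty(\mathbb R)$.

Suppose not. Then for every $\psi'$ the variable $Y=P_{[0,\infty)}Z_{\psi'e_j}$ has $(\varphi_Y)_i=0$, and the proof of Theorem 2(a) produces a rational $\Pi(t)$. The idempotent $\tilde\Pi=\Delta^{-1}\Pi\Delta$ satisfies $\tilde\Pi\Gamma=\Gamma\tilde\Pi^{\mathrm T}$. So $\Gamma^{-1/2}\tilde\Pi\Gamma^{1/2}$ is an orthogonal projection, and $\tilde\Pi$ is bounded.

A nonzero off-diagonal entry $\tilde\Pi_{kl}$ is asymptotic to $ct^{n+(\nu_k-\nu_l)/2}$ with $n\in\mathbb Z$. The exponent is nonzero by hypothesis, hence negative. The diagonal entries are bounded rational functions. Therefore $\tilde\Pi$ converges to a diagonal idempotent that commutes with $\Gamma$. By irreducibility the limit is $0$ or $I$. But the trace of $\tilde\Pi$ is the rank of $\Pi$, which lies strictly between $0$ and $q$ by (1). This proves the claim.

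Fix such $f_1=\psi e_i$ and $f_2=\psi'e_j$. Let $\rho_*$ be the minimum over pairs $i\neq j$ of
$$|Q^\circ(f_1,f_2)|\big/\{Q^\circ(f_1,f_1)Q^\circ(f_2,f_2)\}^{1/2}.$$

*Step 2: sharpness of (S5) for the reference process.* The variables $\int\varphi^{\mathrm T}w^\circ ds$, with $\varphi$ a test function supported in $(0,\infty)$, are dense in $H([0,\infty))$ by mean-square continuity. The orthogonal complement of this space consists of the $Z$ with $f_Z=0$ on $[0,\infty)$. The norm of $Z$ is equivalent to the sum over $k$ of the order-$\alpha_k$ Sobolev norms of the components of $f_Z$. Translation to the left, truncation and mollification approximate such an $f_Z$ by test functions $g$ supported in $(-\infty,0)$. With these choices of $\varphi$ and $g$, both sides of (S5) can be made arbitrarily close to $Q^\circ(f,f)$.

*Step 3: magnifying the boundary.* Rigid motions preserve the hypotheses, so we use the coordinates of the tangent half-space. For $\lambda\ge1$ let $w_k^\lambda(s)=\lambda^{\nu_k}w_k(s/\lambda)$. The spaces generated by $w^\lambda$ on $\lambda\mathcal D$ are those generated by $w$ on $\mathcal D$. The spectral density of $w^\lambda$ satisfies
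$$F^\lambda_{kl}(\omega)=\lambda^{\alpha_k+\alpha_l}F_{kl}(\lambda\omega)\to F^\infty_{kl}(\omega)=\Gamma_{kl}|\omega|^{-\alpha_k-\alpha_l},$$
$$|F^\lambda_{kl}(\omega)|\le c|\omega|^{-\alpha_k-\alpha_l},\qquad|\{F^\lambda(\omega)^{-1}\}_{kl}|\le c(1+|\omega|)^{\alpha_k+\alpha_l}. \tag{S6}$$

Write $s=(s',s_d)$ and $\omega=(\omega',\omega_d)$. Fix an integer $N\ge\max_k\alpha_k$ and a nonzero real test function $\chi$ on $\mathbb R^{d-1}$. Let $\eta_M(s')$ be $(-\nabla^2)^N\{\chi(s'/M)\cos s_1\}$, normalized in $L^2$. Its transform is proportional to
$$|\omega'|^{2N}\big[\hat\chi\{M(\omega'-v)\}+\hat\chi\{M(\omega'+v)\}\big],\qquad v=(1,0,\ldots,0).$$
Consequently, if $b$ is continuous on $(0,\infty)$ and $|b(a)|\le c(a^{-2N}+a^{2N})$, then
$$\int b(|\omega'|)\,|\hat\eta_M(\omega')|^2\,d\omega'\to b(1)\qquad(M\to\infty). \tag{S7}$$

For a test function $f$ on $\mathbb R$, let $Y_{M,\lambda}(f)$ be the variable $P_{\lambda\mathcal D}Z_{\eta_M\otimes f}$ formed from $w^\lambda$. Take $\varphi$ and $g$ as in Step 2. For fixed $M$ and large $\lambda$, (S5) applies on $\lambda\mathcal D$ to $\eta_M\otimes f$, $\eta_M\otimes\varphi$ and $\eta_M\otimes g$.

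Let $\lambda\to\infty$. By (S6) and dominated convergence, we may replace $F^\lambda$ by $F^\infty$ in both bounds. Integrate over $\omega_d$, and then let $M\to\infty$ using (S7). Since $F^\infty(\omega)=\Phi^\circ(\omega_d^2)$ when $|\omega'|=1$, the bounds converge to those of (S5) for $w^\circ$. Step 2 and polarization now give
$$\lim_{M\to\infty}\limsup_{\lambda\to\infty}\big|\operatorname{cov}\{Y_{M,\lambda}(f),Y_{M,\lambda}(f')\}-Q^\circ(f,f')\big|=0. \tag{S8}$$
Lemma S1 applies to $Y_{M,\lambda}(f_1)$ and $Y_{M,\lambda}(f_2)$, and proves part (a).

*Step 4: singularity.* Fix $M$ so large that $Y_\lambda=Y_{M,\lambda}(f_1)$ and $Y'_\lambda=Y_{M,\lambda}(f_2)$ have covariance bounded away from zero for large $\lambda$. Their variances are bounded. Their covariances with $w_k(s)$, $s\in\mathcal D$, are $O(\lambda^{-\nu_k})$. Hence both tend weakly to zero in $H(\mathcal D)$.

Suppose a Gaussian law with covariance form $\operatorname{cov}'$ makes $w_i$ and $w_j$ conditionally independent on $\mathcal D$, and is not singular with respect to the law of $w$. By the Feldman–Hájek theorem (Bogachev, 1998, Sections 2.7 and 6.4), $\operatorname{cov}'(Y,Y')=\operatorname{cov}(Y,AY')$ on $H(\mathcal D)$, where $A$ is invertible and $A-I$ is Hilbert–Schmidt.

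Under the new law, $A^{-1}Y_\lambda$ and $A^{-1}Y'_\lambda$ satisfy the hypotheses of Lemma S1, and so are uncorrelated. That is, $\operatorname{cov}(A^{-1}Y_\lambda,Y'_\lambda)=0$. As $A^{-1}-I$ is compact, $\|A^{-1}Y_\lambda-Y_\lambda\|\to0$. Thus $\operatorname{cov}(Y_\lambda,Y'_\lambda)\to0$, a contradiction. ∎

***Proof of Corollary 1.*** In (a), condition (3) holds with $\Gamma$ a diagonal rescaling of $(\sigma_{kl})$. A positive definite matrix is irreducible if and only if its inverse is.

In (b), covariance selection is continuous on positive definite matrices and commutes with diagonal rescaling. So the optimal GGP has a continuous positive definite spectral density, and satisfies (3) with $\Gamma$ obtained from $(c_{kl})$ by covariance selection. This $\Gamma$ is positive definite and agrees with $(c_{kl})$ on the edges, so it is irreducible. ∎

***Proof of Corollary 2.*** Part (a). The distinct monomials in (2) are linearly independent over $\mathbb R$, as their singularities at $t=-\kappa^2$ show. Writing $\Phi=\sum_lm_lB_l$, a splitting must therefore satisfy $\Pi B_l=B_l\Pi^{\mathrm T}$ for each $l$. For each $k$, one $B_l$ is a nonzero multiple of $e_ke_k^{\mathrm T}$, so $\Pi e_k$ is proportional to $e_k$. Thus $\Pi$ is diagonal. Irreducibility makes it $0$ or $I$, contrary to (1).

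Part (b). On a tree, the off-diagonal $(k,l)$ entry produced by covariance selection is the product of the edge entries along the path from $k$ to $l$, divided by the diagonal entries at its interior vertices. Every entry is therefore a nonzero multiple of a monomial whose nonzero exponents are $\pm(\nu+d/2)\notin\mathbb Z$. Two different paths differ in an edge unless both are single vertices. In either case their monomials do not resonate. The optimal GGP is thus nonresonant, and the argument of (a) excludes splittings. Theorem 2(b) completes the proof. ∎

***Proof of Theorem 4.*** Let $C$ have the given marginals. These have spectral densities, so $F$ exists. We have $|F_{kl}|^2\le F_{kk}F_{ll}$, and $F_{kk}/F_{ll}\to0$ at high frequencies for $k<l$. Hence, if $x_l$ is the last nonzero entry of $x\in\mathbb R^q$,
$$x^{\mathrm T}F(\omega)x/F_{ll}(\omega)\to x_l^2\qquad(|\omega|\to\infty). \tag{S9}$$
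In particular $\Sigma$ is nonsingular. Let $\Sigma=LL^{\mathrm T}$ with $L$ lower triangular, and put $A=L^{-1}$.

Let $\Pi$ be an idempotent with $\Pi C(h)=C(h)\Pi^{\mathrm T}$ for all $h$. Independence of $\Pi w$ and $(I-\Pi)w$ gives $(\Pi F\Pi^{\mathrm T})_{kk}\le F_{kk}$. Applying (S9) to the $k$th row of $\Pi$ shows that $\Pi$ is lower triangular. Then $E=A\Pi L$ is lower triangular. It is also symmetric, because $\Pi\Sigma=\Sigma\Pi^{\mathrm T}$. So $E$ is diagonal, with entries $0$ and $1$.

Join two components of $Aw$ when their cross-covariance function is not identically zero, and call the connected components of this graph *blocks*. For a diagonal idempotent $E$, the matrix $\Pi=LEA$ satisfies $\Pi C(h)=C(h)\Pi^{\mathrm T}$ for all $h$ exactly when $E$ is constant on blocks. It satisfies (1) exactly when $E$ equals $1$ on the support of the $i$th column of $A$ and $0$ on the support of the $j$th.

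Hence $i$ and $j$ are adjacent in $\mathcal G_*(C)$ if and only if these two supports meet a common block. In other words, $\mathcal G_*(C)$ is the union, over blocks $J$, of the complete graphs on
$$K_J=\{l:A_{kl}\ne0\text{ for some }k\in J\}. \tag{S10}$$
Since $A$ is lower triangular with nonzero diagonal, $\max K_J=\max J$. Give the vertex $\max J$ the other members of $K_J$ as parents, and give all remaining vertices no parents. This DAG has the required orientation, and its moral graph is $\mathcal G_*(C)$.

Conversely, take such a DAG and let $N_{kl}=1$ if $l\to k$ and $N_{kl}=0$ otherwise. Put $\Lambda=(I-\beta N)^{-1}$. Define $h_1,\ldots,h_q$ from the prescribed marginal spectral densities by the triangular system
$$F_{kk}=\sum_{l\le k}\Lambda_{kl}^2h_l .$$
The inverse of the matrix $(\Lambda_{kl}^2)$ is unit lower triangular and tends to $I$ as $\beta\to0$. Also $F_{ll}/F_{kk}$ is bounded for $l<k$. So $h_k\ge F_{kk}/2$ for all $k$ when $\beta$ is small.

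Take independent fields $\xi_k$ with spectral densities $h_k$. Then $w=\Lambda\xi$ solves (4) and has the prescribed marginals. For this process $A$ is a diagonal matrix times $I-\beta N$, and the blocks are singletons. By (S10), $\mathcal G_*(C)$ is the moral graph of the DAG. ∎
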